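# A Dichotomy for Optimizing over the Efficient Set in Classes of Polytopes Closed under Products and Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem (P) of maximizing a linear function over the efficient set of a multiple objective linear program can be solved by generating the $q$ nondominated faces and solving one linear program for each. A principal reason for studying problem (P) has been the hope of avoiding this enumeration. Fix the number of criteria and any class of rational polytopes closed under Cartesian products and joins. We prove that either $q$ is polynomially bounded on the class, or the cost of problem (P) cannot be reduced to $q^{1-\varepsilon}$ times a polynomial in the input length. The result is unconditional when cost means the size of a linear description of the convex hull of the efficient set. For running time it assumes a nonuniform, almost-everywhere form of the Strong Exponential Time Hypothesis. With two criteria, closure under products suffices if the edge directions are small integer vectors, as for 0–1 polytopes and totally unimodular systems. With two criteria, products and arbitrary edges, a quasi-polynomial version holds.

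**Key words.** Global optimization, multiple objective linear programming, efficient set, extended formulations, computational complexity.

## 1. Introduction

Let $p\ge2$ be a fixed integer, and let $C$ be a rational $p\times n$ matrix with rows $c_1,\dots,c_p$. Let $X=\{x\in R^n\mid Ax\le b\}$ be a nonempty, compact polyhedron given by $m$ rational inequalities. Consider the multiple objective linear program (MOLP)

$$\text{VMAX: } Cx,\ \text{ subject to } x\in X.$$

DEFINITION 1.1. A point $x\in X$ is *efficient* if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. Its outcome $Cx$ is then *nondominated*.

Write $X_E$ for the efficient set. Given a rational vector $d$, problem (P) is to find

$$\theta=\max\langle d,x\rangle,\ \text{ subject to } x\in X_E .$$

A related problem, (Q), asks for the least value of a criterion over an efficient set. We state it with one additional criterion $c$. Thus problem (Q) is to find the minimum $\phi$ of $\langle c,x\rangle$ over the points that are efficient for $c_1,\dots,c_p,c$.

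Let $e$ denote a vector of ones, let $\Delta=\{\lambda\in R^p\mid\lambda\ge0,\ \langle e,\lambda\rangle=1\}$, and let $\Delta^\circ$ consist of the positive vectors in $\Delta$. Let $X(\lambda)$ be the optimal face of the weighted sum problem $(P_\lambda)$, which maximizes $\lambda^TCx$ over $X$. Then $X_E$ is the union of the faces $X(\lambda)$, $\lambda\in\Delta^\circ$ [19]. Denote the number of these faces by $q$. This is also the number of nondominated faces of the outcome polytope $CX$. Once the faces have been generated, $q$ linear programs solve problem (P).

Problem (P) was introduced by Philip [19]. Benson [4, 5] stressed that solving it can spare the analyst the generation of $X_E$. His relaxation algorithm [5] produces efficient extreme points only as they are needed, although its finiteness proof allows for all of them to be produced. Many other algorithms followed [24]. The question left behind is whether the saving can be guaranteed, if not in general, then for feasible regions with special structure.

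Problem (P) is NP-hard [14]. The closest earlier results concern a single parameter. Disser and Skutella [8] proved NP-hardness for questions about parametric network flows. Sugishita and Carvalho [22] proved it for bilevel linear programs with one upper-level variable. These proofs design special polytopes that carry out a computation. They do not tell us what happens in a class of polytopes given in advance.

Nor is a large efficient set an obstacle by itself. There are deformed cubes whose $2^n$ extreme points are all efficient for two suitable criteria [1]. For those criteria, problem (P) is an ordinary linear program.

In this paper we show that, under simple closure assumptions on the class, large efficient sets always force a correspondingly large cost. Nothing needs to be known about why the efficient sets are large, or exactly how large they can be. For classes closed under products and joins, problem (P) has polynomial-size linear formulations if and only if $q$ is polynomially bounded. Under a nonuniform, almost-everywhere Strong Exponential Time Hypothesis, the same condition characterizes polynomial-time solvability. When the condition fails, the exponent of $q$ cannot be lowered below one. Grohe [11] and Marx [16] proved theorems of this type for constraint satisfaction problems. We know of none for efficient sets.

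The proofs use many copies of one polytope, with slightly different criteria. As the weights vary, the copies change their optimal solutions at slightly different moments. This reveals information about the current face, and a linear objective can combine that information. Random hashing, in the spirit of Valiant and Vazirani [23], then turns the faces into assignments to about $\log_2q$ Boolean variables.

Section 2 states the theorems. Section 3 gives the constructions, and Section 4 derives the lower bounds. A small example and concluding remarks follow in Sections 5 and 6. The Appendix proves a combinatorial lemma.

## 2. The Dichotomy Theorems

Let $L$ denote the encoding length of an instance, including $d$ or $c$ when present. Exponents hidden in $O(1)$ may depend on $p$. Let $N$ be the number of nondominated extreme points of $CX$. A nondominated face is determined by at most $p$ of its extreme points, so

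$$N\le q\le (N+1)^p. \tag{1}$$

DEFINITION 2.1. The *join* of the polytopes $\{x\mid Ax\le b\}$ and $\{x'\mid A'x'\le b'\}$ is

$$\{(x,x',t)\mid Ax\le(1-t)b,\ A'x'\le tb',\ 0\le t\le1\}.$$

A class $\mathcal X$ of inequality systems is *closed under products* if, from any finite list of members, one can compute in polynomial time a member of $\mathcal X$ and an affine bijection from it onto their Cartesian product. Closure *under joins* is defined likewise for pairs.

In a production model, the product runs two plants side by side, while the join divides one unit of time between them.

An instance is *over* $\mathcal X$ if $X\in\mathcal X$; its criteria are arbitrary. Let $q_{\mathcal X}(L)$ be the largest value of $q$ among such instances of length at most $L$.

DEFINITION 2.2. The number $\operatorname{xc}$ is the least number of inequalities in a linear system whose solution set projects onto $\operatorname{conv}X_E$. Equations and auxiliary variables are free.

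Thus $\operatorname{xc}$ is the size of the smallest linear program that solves problem (P) for every $d$. The following upper bounds are essentially known [2, 3, 6, 9].

PROPOSITION 2.1. *We have $\operatorname{xc}\le(m+1)q$. Problems (P) and (Q) can be solved in time $(qL)^{O(1)}$, and in time $qL^{O(1)}$ when $p=2$.*

*Proof.* For each of the $q$ faces $G$, take variables $x^G$ and $t_G\ge0$ with $Ax^G\le t_Gb$, imposing equality in the rows that are tight on $G$. The equations $\sum t_G=1$ and $x=\sum x^G$ then describe $\operatorname{conv}X_E$.

To generate the faces, maintain a nonempty list of nondominated extreme outcomes. The maximum of $\lambda^Ty$ over the listed outcomes $y$ subdivides $\Delta$ into cells. At each vertex $\lambda$ of the subdivision, solve $(P_\lambda)$, breaking ties lexicographically by $c_1,\dots,c_p$. If the optimal value exceeds the listed maximum, add the outcome found and repeat. If it never does, convexity shows that the list is complete.

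There are at most $N$ rounds, each with $N^{O(1)}$ vertices. For $p=2$, a total of $O(N)$ linear programs suffices [2]. The final subdivision provides a weight for each face, and we maximize $\langle d,x\rangle$ over each.

For problem (Q) we use the identity

$$\phi=\min_{x\in X_E}\ \max\{\langle c,x'\rangle\mid x'\in X,\ Cx'=Cx\}. \tag{2}$$

Indeed, each inner maximizer $x'$ is efficient for all $p+1$ criteria. Conversely, if $x^*$ is efficient for them, choose $x\in X_E$ with $Cx\ge Cx^*$. The corresponding $x'$ satisfies $\langle c,x'\rangle\le\langle c,x^*\rangle$, since otherwise it would dominate $x^*$. The inner maximum is concave in $Cx$, so it need only be evaluated at the $N$ extreme outcomes. □

The bounds on running time use the following form of the Strong Exponential Time Hypothesis [12].

HYPOTHESIS (H). There are no $\varepsilon>0$ and infinite set $I$ of integers with the following property. For every $k$, a bounded-error randomized algorithm decides the satisfiability of $k$-CNF formulas with $s\in I$ variables in time $2^{(1-\varepsilon)s+o(s)}$, given an advice string of length $2^{o(s)}$ that depends only on $k$ and $s$.

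Let (H′) be the weaker hypothesis that excludes only sets $I$ containing all large integers. In our proofs, the advice will be an instance with a large efficient set.

THEOREM 2.2. *Let $\mathcal X$ be closed under products and joins, and suppose that $q_{\mathcal X}$ is not bounded by a polynomial. Let $0<\varepsilon<1$.*

(1) *For every constant $a$, there are instances over $\mathcal X$ with $\operatorname{xc}>q^{1-\varepsilon}L^a$.*

(2) *Under (H), neither problem (P) nor problem (Q) can be solved over $\mathcal X$ in time $q^{1-\varepsilon}L^{O(1)}$. If $\log q_{\mathcal X}(L)/\log L\to\infty$, then (H′) suffices.*

Say that $\mathcal X$ has *small edges* if every edge of every member is parallel to an integer vector whose entries are bounded in absolute value by a fixed polynomial in the length of that member. This holds for all 0–1 polytopes. By Cramer's rule, it also holds for all totally unimodular systems, whatever their right-hand sides.

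THEOREM 2.3. *Let $p=2$. Let $\mathcal X$ be closed under products and have small edges. If $q_{\mathcal X}$ is not bounded by a polynomial, then both conclusions of Theorem 2.2 hold.*

The last theorem assumes nothing about the edges. A *quasi-polynomial* bound is one of the form $2^{(\log L)^{O(1)}}$.

THEOREM 2.4. *Let $p=2$, and let $\mathcal X$ be closed under products.*

(1) *The number $\operatorname{xc}$ is quasi-polynomially bounded over $\mathcal X$ if and only if $q$ is. Under (H), the same condition characterizes the solvability of problem (P) in quasi-polynomial time.*

(2) *If $q_{\mathcal X}(L)\ge2^{L^\gamma}$ for some $\gamma>0$ and all large $L$, then problem (P) over $\mathcal X$ is NP-hard under polynomial-time reductions with polynomial advice.*

REMARK 2.1. Path polytopes of acyclic networks are closed under products and joins, by series and parallel composition. They satisfy $\log q_{\mathcal X}(L)/\log L\to\infty$ [7, 17]. Bipartite perfect matching polytopes and bounded flow polytopes contain affine copies of them, are closed under products, and have small edges. For bicriteria path, assignment and flow problems, generating the efficient set is therefore optimal up to a factor $q^\varepsilon L^{O(1)}$. This holds unconditionally for $\operatorname{xc}$ and under (H′) for running time. In contrast, polytopes with polynomially many edge directions have polynomially bounded $q$ [18].

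## 3. Reading Information from the Efficient Set

Call a rational object *short* if its encoding length is polynomial in the length of the data for the construction at hand. Extreme points of systems with short rows are short, regardless of the number of rows. A nonzero short number has absolute value at least $2^{-\mathrm{poly}}$ [21]. All constants described below as small or large enough can be computed from these bounds in polynomial time.

We allow criteria and objectives to be affine, since constant terms do not affect optimal solutions. The symbol $[E]$ equals 1 if the statement $E$ is true and 0 otherwise.

### 3.1. PRELIMINARY STEPS

LEMMA 3.1. (1) *There is a short $\delta_0>0$ such that, for each $\lambda\in\Delta$, all extreme points within $\delta_0$ of optimality in $(P_\lambda)$ lie in a single face $X(\lambda')$, $\lambda'\in\Delta$.*

(2) *Each face $X(\lambda)$, $\lambda\in\Delta$, equals $X(\mu)$ for some short $\mu\in\Delta$.*

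*Proof.* (1) For a nonempty set $S$ of extreme points, minimize $\gamma$ subject to $\mu\in\Delta$ and

$$\mu^TC(v-v')\le\gamma\quad\text{for all extreme points } v \text{ and all } v'\in S.$$

The optimal value is nonnegative and short. Hence it is either zero or larger than a short $\delta_0>0$ that does not depend on $S$. For the set in the statement it is at most $\delta_0$, and therefore zero. An optimal $\mu$ serves as $\lambda'$.

(2) The polytope $W=\{\mu\in\Delta\mid X(\lambda)\subseteq X(\mu)\}$ has short vertices. The barycenter $\mu$ of a maximal affinely independent set of them is short and lies in the relative interior of $W$. The optimal value is affine on $W$, so every point optimal for $\mu$ is optimal throughout $W$. Thus $X(\mu)=X(\lambda)$. □

Call $(X,C)$ *regular* if, for every $\lambda\in\Delta$, no nonzero vector $w$ parallel to $X(\lambda)$ has $Cw\in Re$. In that case $X(\lambda)$ has dimension at most $p-1$, and so has at most $(m+1)^{p-1}$ nonempty faces. Let $\bar q$ be the number of faces $X(\lambda)$ with $\lambda$ in the closed simplex $\Delta$.

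LEMMA 3.2. *If $(m+1)^{p-1}<n_0\le N$, then there is a short matrix $C'$ such that $(X,C')$ is regular and has $n_0\le\bar q<p!\,n_0$.*

*Proof.* First add the row $g=(\delta,\delta^2,\dots,\delta^n)$ to every criterion, with $\delta>0$ small enough. Suppose that some optimal face violates regularity. The vectors $w$ parallel to this face with $Cw\in Re$ form a subspace defined by short equations that do not involve $\delta$. Choose a short nonzero $w$ in it, with $Cw=\gamma e$. The weighted objective is constant on the face, so $\gamma+\langle g,w\rangle=0$. This is a nontrivial polynomial equation in $\delta$ with short coefficients, and it fails for small enough $\delta$. Hence the perturbed instance is regular.

By Lemma 3.1(2), each of the $N$ extreme outcomes was the unique optimal outcome for some short weight. For small enough $\delta$, the optimal face at that weight remains inside the preimage of that outcome. The perturbed instance therefore has $\bar q\ge N$.

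Now subdivide $\Delta$ barycentrically. Keep one of the $p!$ simplices on which the most optimal faces occur, and repeat. Each step divides the number of faces by at most $p!$ and multiplies the diameter by at most $(p-1)/p$. After polynomially many steps, all extreme points that are optimal somewhere on the simplex are within $\delta_0$ of optimality at a single weight. By Lemma 3.1(1), at most $(m+1)^{p-1}$ faces then occur.

The last simplex with at least $n_0$ faces thus has fewer than $p!\,n_0$. Multiply the perturbed criteria on the left by the matrix whose rows are the vertices of this simplex. The matrix is short, is invertible, and fixes $e$, so regularity is preserved. □

DEFINITION 3.1. Let $U\subseteq V$ be finite sets, and let $F$ be a set of real functions on $V$. Consider a problem (MOLP) with feasible region $Y$, together with affine functions $\pi$, $\rho$ and $\rho_f$, $f\in F$. A point $y\in Y$ *displays* $u\in V$ if

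$$\pi(y)=0,\qquad\rho(y)>0,\qquad\rho_f(y)=\rho(y)f(u)\quad\text{for all } f\in F.$$

The problem *reads $F$ on $(U,V)$* if the following two conditions hold.

(a) At each efficient extreme point $y$, either $\pi(y)>0$, or all of $\pi,\rho,\rho_f$ vanish, or $y$ displays an element of $V$.

(b) For each $u\in U$, there is a $\lambda\in\Delta^\circ$ such that every point of $Y(\lambda)$ displays $u$.

The function $\pi$ acts as a penalty on unwanted efficient points. Two consequences of the definition will be used freely. A problem that reads $F$ also reads all linear combinations of $F$ and the constant 1. If it reads the functions $f\circ H$ on $(U,V)$, where $H\colon V\to V'$, then it reads the functions $f$ on $(H(U),V')$.

A *test* is a function $f(u)=[\langle a,u\rangle\ge\beta]$, where $a$ is a vector of positive integers and $\beta$ is an integer.

### 3.2. PRODUCTS AND JOINS

PROPOSITION 3.3. *Let $(X,C)$ be regular. There is a set $U\subseteq\{0,1\}^m$ with $|U|=\bar q$ and the following property. Given $J\ge1$ tests, one can construct in polynomial time a problem with $p$ criteria that reads them on $(U,\{0,1\}^m)$. Its feasible region is obtained from $X$ by four levels of products and joins, and it has at most $\bar q\,(m+J)^{O(1)}$ nondominated faces.*

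*Proof.* By a *module* we mean a polytope with $p$ affine criteria. Its *value* is its optimal weighted sum, as a function of $\lambda\in\Delta$. Adding one function to every criterion adds that function to the weighted sum. Multiplying all criteria by a positive number scales the value. On a product we add the criteria of the factors, so the values add.

On the join of modules with criteria $Cx+\kappa$ and $C'x'+\kappa'$, we use

$$Cx+(1-t)\kappa+C'x'+t\kappa'.$$

The value of the join is the larger of the two values. Call $t$ its *switch*. At an extreme point the switch is 0 or 1. At an optimal point it is 0 if the first value is strictly larger, and 1 if the second is.

Let $\sigma_i(x)=b_i-A_ix$ be the $i$th slack. Single copies of $X$ give modules with the values

$$h(\lambda)=\max_{x\in X}\lambda^TCx,\qquad h_i(\lambda)=\max_{x\in X}\{\lambda^TCx+\delta\sigma_i(x)\}.$$

Choose $\delta>0$ so that, on $X$, every $\delta\sigma_i$ is smaller than $\delta_0$ and smaller than the optimality gap of every nonoptimal extreme point at each of the short weights of Lemma 3.1(2). Choose $\eta>0$ smaller than every positive value of $\delta\sigma_i$ at an extreme point. Write the tests as $f_j(u)=[\langle a^j,u\rangle\ge\beta_j]$, and put $\gamma=1/(4\max_j\|a^j\|_1)$.

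Let $Y$ be the product of the following joins, for $i=1,\dots,m$ and $j=1,\dots,J$.

| First value | Second value | Switch |
|---|---|---|
| $h+\gamma\eta$ | $h_i$ | $t_i$ |
| $h+\eta$ | $h_i$ | $t_i'$ |
| $\sum_i a^j_ih_i+\eta(\beta_j-\frac12)$ | $\sum_i a_i^j\max\{h_i,\,h+\eta\}$ | $\rho_{f_j}$ |

Put $\rho=1$ and $\pi=\sum_i(t_i-t_i')$, and write $\psi_i=h_i-h\ge0$.

To prove (a), let $y$ be an extreme point that is optimal for some $\lambda\in\Delta^\circ$. If $t_i'=1$, then $\psi_i\ge\eta$, so $t_i=1$. Hence $\pi(y)\ge0$.

Suppose that $\pi(y)=0$, and put $u_i=1-t_i=1-t_i'$. Then $\psi_i\ge\eta$ when $u_i=0$, and $\psi_i\le\gamma\eta$ when $u_i=1$. In both cases,

$$\max\{h_i,h+\eta\}-h_i=\max\{0,\eta-\psi_i\}$$

is within $\gamma\eta$ of $\eta u_i$. In the join for test $j$, the second value minus the first is therefore within $\eta/4$ of

$$\eta\left(\langle a^j,u\rangle-\beta_j+\tfrac12\right).$$

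Thus $\rho_{f_j}(y)=f_j(u)$, and $y$ displays $u$.

To prove (b), let $G$ be one of the $\bar q$ faces. Let $u(G)$ be the indicator vector of the constraints that are tight throughout $G$. These vectors are distinct, and we take them as $U$.

At a short weight for $G$ from Lemma 3.1(2), the choice of $\delta$ gives $\psi_i=\delta\max_G\sigma_i$. This is zero if $u_i(G)=1$ and exceeds $\eta$ otherwise. By continuity, at some nearby $\lambda\in\Delta^\circ$ we have $\psi_i<\gamma\eta$ in the first case and $\psi_i>\eta$ in the second. All comparisons in the table are then strict, so every point of $Y(\lambda)$ displays $u(G)$.

It remains to count faces. The face $Y(\lambda)$ is determined by the optimal faces for $h,h_1,\dots,h_m$ and by the outcomes ($<$, $=$ or $>$) of the comparisons in the joins. By Lemma 3.1(1), those optimal faces lie in a common one of the $\bar q$ faces $G$. Fix $G$, and consider the affine functions

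$$\lambda\mapsto\lambda^TCv+\kappa,\qquad v\text{ an extreme point of }G,\quad\kappa\in\{0,\gamma\eta,\eta,\delta\sigma_1(v),\dots,\delta\sigma_m(v)\}.$$

There are $(m+1)^{O(1)}$ of them. Since $p$ is fixed, their pairwise differences have $(m+1)^{O(1)}$ sign patterns on $\Delta$. A pattern determines the optimal faces and all comparisons of $h_i$ with $h+\gamma\eta$ and $h+\eta$. It also makes each of the remaining $J$ comparisons a comparison of two fixed affine functions. These have $(J+1)^{O(1)}$ sign patterns, which gives the bound. □

### 3.3. PRODUCTS ALONE

Let $p=2$, and let $(X,C)$ be regular. Put $\bar c=c_2-c_1$. The weighted objective is $c_1+t\bar c$, with $0\le t\le1$. Each optimal face is an extreme point or an edge $[v,v+w]$, and by regularity we may orient each such edge so that $\langle\bar c,w\rangle>0$.

Let $\mathcal E$ be the set of these vectors $w$. The equation $\langle c_1+t\bar c,w\rangle=0$ determines the parameter at which an edge is optimal. Hence different edges give nonparallel vectors, and $\bar q\le2|\mathcal E|+1$.

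LEMMA 3.4. *Given rational vectors $a^1,\dots,a^J$, one can construct in polynomial time a bicriteria problem on $X^{J+4}$ that reads the functions $f_j(w)=[\langle a^j,w\rangle\ge0]$ on $(\mathcal E,\mathcal E)$. It has at most $3(J+4)\bar q$ nondominated faces.*

*Proof.* Put $\hat w=w/\langle\bar c,w\rangle$. Choose $0<\gamma<\Gamma$ so that, for all $w\in\mathcal E$ and all $j$, the number $|\langle a^j,\hat w\rangle|$ is either zero or at least $4\gamma$, and is less than $\Gamma-2\gamma$.

A copy of $X$ has *perturbation* $a$ if $\eta\langle a,x\rangle$ is added to both of its criteria. Take four copies $x^{\pm\Gamma}$ and $x^{\pm\gamma}$ with perturbations $\pm\Gamma\bar c$ and $\pm\gamma\bar c$. For each $j$, take a copy $x^j$ with perturbation $a^j+2\gamma\bar c$. Choose $\eta>0$ so that all added terms have absolute value at most $\delta_0/2$ on $X$. Define

$$\rho=\langle\bar c,x^{\gamma}-x^{-\gamma}\rangle,\qquad\pi=\langle\bar c,x^{\Gamma}-x^{-\Gamma}\rangle-\rho,\qquad\rho_{f_j}=\langle\bar c,x^j-x^{-\gamma}\rangle.$$

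Consider an extreme point of the product that is optimal at $t\in(0,1)$. By Lemma 3.1(1), all its components lie in one optimal face of the unperturbed problem. If that face is a point, all the functions vanish.

Otherwise the face is an edge $[v,v+w]$. Put $\tau=\langle c_1+t\bar c,\hat w\rangle/\eta$. A copy with perturbation $a$ is at $v+w$ if $\tau+\langle a,\hat w\rangle>0$, and at $v$ if $\tau+\langle a,\hat w\rangle<0$. The offsets $\langle a,\hat w\rangle$ are $\pm\Gamma$, $\pm\gamma$ and $\langle a^j,\hat w\rangle+2\gamma$. Apart from $\pm\Gamma$, they lie strictly between $-\Gamma$ and $\Gamma$.

*Case 1.* $x^\Gamma=x^{-\Gamma}$. Then all copies agree, and all the functions vanish.

*Case 2.* $x^\Gamma\ne x^{-\Gamma}$ and $x^\gamma=x^{-\gamma}$. Then $\pi=\langle\bar c,w\rangle>0$.

*Case 3.* $x^\gamma\ne x^{-\gamma}$. Then $|\tau|\le\gamma$, $x^{-\gamma}=v$, $\rho=\langle\bar c,w\rangle$ and $\pi=0$. The number $\tau+\langle a^j,\hat w\rangle+2\gamma$ is at least $\gamma$ if $\langle a^j,w\rangle\ge0$, and at most $-\gamma$ otherwise. Hence $\rho_{f_j}=\rho f_j(w)$, and the point displays $w$.

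This proves (a). For (b), take $t\in(0,1)$ so near the parameter of a given edge that both of its endpoints are within $\delta_0$ of optimality and $|\tau|<\gamma$. The face above must then be this edge. Every copy has a unique optimal solution, and Case 3 applies.

Finally, the optimal face of each copy takes at most $3\bar q$ values, each on an interval of $t$. The common refinement of these $J+4$ partitions has at most $3(J+4)\bar q$ parts. □

PROPOSITION 3.5. *Suppose also that every edge of $X$ is parallel to an integer vector with entries in $[-K,K]$. Let $V=\{0,\dots,2K\}^n$. There is a set $U\subseteq V$ with $|U|\ge|\mathcal E|/(2nK)$ and the following property. Any $J$ tests can be read on $(U,V)$ by a bicriteria problem on a power of $X$ with $O((J+nK)\bar q)$ nondominated faces. Given two integers that depend only on $(X,C)$, the construction takes time polynomial in $L$, $K$ and the length of the tests.*

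*Proof.* Write each $w\in\mathcal E$ as a positive multiple of an integer vector $\tilde w$ with entries in $[-K,K]$. There are an index $i_0$ and an integer $\kappa\ne0$ such that $\tilde w_{i_0}=\kappa$ for at least $|\mathcal E|/(2nK)$ edges. These are the two integers in the statement. Define the linear maps

$$\omega(w)=w_{i_0}/\kappa,\qquad\mu(w)=w+K\omega(w)e.$$

Call $w$ *proper* if $\omega(w)>0$ and $u(w)=\mu(w)/\omega(w)$ belongs to $V$. The selected edges are proper, with distinct vectors $u(w)=\tilde w+Ke$. Let $U$ consist of these vectors. For proper $w$, a test satisfies

$$[\langle a,u(w)\rangle\ge\beta]=[\langle a,\mu(w)\rangle-\beta\omega(w)\ge0].$$

To exclude improper edges, use

$$\xi(w)=n+n(2K+1)[\omega(w)\le0]-\sum_{i=1}^n\sum_{r=0}^{2K}[\mu_i(w)=r\omega(w)].$$

If $\omega(w)\le0$, then $\xi(w)\ge n$. If $\omega(w)>0$, each inner sum is at most one. Hence $\xi(w)\ge0$, with equality exactly when $w$ is proper.

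Since $[z=0]=[z\ge0]+[-z\ge0]-1$, Lemma 3.4 lets us read $\xi$ together with the tests, using $O(J+nK)$ copies. Replace its penalty $\pi$ by $M\pi+\rho_\xi$. Here $M$ is large enough to make the new penalty positive at every extreme point where $\pi>0$. A point that displayed an improper edge now has positive penalty. A point that displayed a proper edge $w$ now displays $u(w)$. □

## 4. Proofs of the Lower Bounds

Fix $k$, and let $s\ge k$. A function on $\{0,1\}^s$ is *$k$-local* if it is given as a sum of functions of at most $k$ variables each. The first lemma passes from an arbitrary large set $U$ to the Boolean cube.

LEMMA 4.1. *Let $U\subseteq V=\{0,\dots,K\}^\nu$, with $|U|\ge2^s$. In randomized time polynomial in $s$, $\nu$ and $K$, one can construct a map $H\colon V\to\{0,1\}^s$ and a list of tests such that:*

(1) *each $z\in\{0,1\}^s$ belongs to $H(U)$ with probability at least $1/4$;*

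(2) *for each $k$-local $f$, the function $f\circ H$ is a linear combination of the tests and 1, with coefficients computable in polynomial time.*

*Proof.* Put $B=s\nu K+1$. Independently and uniformly, choose vectors $\alpha^1,\dots,\alpha^s\in\{1,\dots,s\}^\nu$ and functions $g_1,\dots,g_s\colon\{0,\dots,B-1\}\to\{0,1\}$. Set

$$H_i(u)=g_i(\langle\alpha^i,u\rangle).$$

Each $H(u)$ is uniform on the cube. For $u\ne u'$, the equality $\langle\alpha^i,u\rangle=\langle\alpha^i,u'\rangle$ has probability at most $1/s$. Therefore

$$\Pr\{H(u)=H(u')=z\}\le4^{-s}(1+1/s)^s\le3\cdot4^{-s}.$$

Let $W$ count the elements of $U$ mapped to $z$, and put $\mu=\mathrm E\,W=|U|2^{-s}\ge1$. Then $\mathrm E\,W^2\le\mu+3\mu^2\le4\mu^2$. The Cauchy–Schwarz inequality gives $\Pr\{W>0\}\ge1/4$.

For each choice of indices $i_1<\dots<i_k$, put $a=\sum_{l=1}^kB^{l-1}\alpha^{i_l}$. Include the tests $[\langle a,u\rangle\ge\beta]$ for $\beta=1,\dots,B^k-1$. The digits of $\langle a,u\rangle$ in base $B$ determine $H_{i_1}(u),\dots,H_{i_k}(u)$. Any function of these bits thus has the form $\varphi(\langle a,u\rangle)$, and

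$$\varphi(\langle a,u\rangle)=\varphi(0)+\sum_{\beta=1}^{B^k-1}\bigl(\varphi(\beta)-\varphi(\beta-1)\bigr)[\langle a,u\rangle\ge\beta].$$

This proves (2). □

LEMMA 4.2. *Suppose that a problem reads the $k$-local functions on $(Z,\{0,1\}^s)$, with $\rho_f$ computable in polynomial time from $f$. From a $k$-CNF formula $\Phi$, one can compute in polynomial time an affine objective $d$ with the following properties, where problem (Q) is taken with $c=-d$.*

(1) *If $\Phi$ is unsatisfiable, then $\theta\le0\le\phi$.*

(2) *If an element of $Z$ satisfies $\Phi$, then $\phi<0<\theta$.*

*Proof.* Let $f(z)$ be one minus the number of clauses violated by $z$. Put $d=\rho_f-M\pi$, with $M$ large enough that $d<0$ at every extreme point where $\pi>0$.

If $\Phi$ is unsatisfiable, then $f\le0$. By condition (a), $d\le0$ at all efficient extreme points, and hence on $Y_E$. If $z\in Z$ satisfies $\Phi$, condition (b) gives a face $Y(\lambda)$ on which $d=\rho>0$. This face contains every feasible point whose outcome equals that of one of its points. The assertions about $\phi$ now follow from (2). □

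The bound on formulation size uses Yannakakis' method [25] and a large-alphabet form of the unique disjointness matrix of [10]. For integers $\ell\ge1$ and $r\ge0$, let $\Sigma=\{0,1\}^\ell$. Consider pairs $(z,T)$, where $z\in\Sigma^r$ and $T=(T_1,\dots,T_r)$ is a list of subsets of $\Sigma$. A *hit* is an index $i$ with $z_i\in T_i$.

The *weight* of a set of pairs is $2^{-r|\Sigma|}$ times the number of its pairs that have no hit. A *rectangle* is a set of pairs of the form $\mathcal A\times\mathcal B$. The following lemma is proved in the Appendix.

LEMMA 4.3. *A rectangle containing no pair with exactly one hit has weight at most $(\ell+1)^r$.*

LEMMA 4.4. *Suppose that a problem reads the $2\ell$-local functions on $(Z,\{0,1\}^s)$, where $|Z|\ge2^s/4$. Then, with $r=\lfloor s/\ell\rfloor$,*

$$\operatorname{xc}+1\ge\frac14\left(\frac{2^\ell}{2\ell+2}\right)^r.$$

*Proof.* By discarding the last $s-\ell r$ bits, we may assume that $Z\subseteq\Sigma^r$ and $|Z|\ge2^{\ell r}/4$. The functions

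$$f_T(z)=\Bigl(1-\sum_{i=1}^r[z_i\in T_i]\Bigr)^2$$

are nonnegative and $2\ell$-local. By condition (a), the set $P=\{y\in\operatorname{conv}Y_E\mid\pi(y)=0\}$ is a face of $\operatorname{conv}Y_E$, and every $\rho_{f_T}$ is nonnegative on it.

Adding the equation $\pi=0$ to a smallest formulation shows that $P$ is the projection of a polyhedron with $\operatorname{xc}$ inequalities. Let $g_1,\dots,g_{\operatorname{xc}}$ be their slacks, and put $g_0=1$. By Farkas' lemma, on this polyhedron

$$\rho_{f_T}=\sum_i\gamma_i(T)\,g_i,\qquad\gamma_i(T)\ge0.$$

For each $z\in Z$, choose a point $y_z$ of the polyhedron whose projection displays $z$. The pairs $(z,T)$ with $z\in Z$ and $f_T(z)>0$ are then exactly the union of the $\operatorname{xc}+1$ rectangles

$$\{z\in Z\mid g_i(y_z)>0\}\times\{T\mid\gamma_i(T)>0\}.$$

None of these contains a pair with exactly one hit. Together they cover all pairs with $z\in Z$ and no hit, which have total weight $|Z|2^{-r}$. Lemma 4.3 gives the result. □

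*Proof of Theorems 2.2 and 2.3.* Let $L_s$ be the least length with $q_{\mathcal X}(L_s)\ge4^{ps}$. Since $q_{\mathcal X}$ is not polynomially bounded, there is a sequence of lengths $L$ along which $\log q_{\mathcal X}(L)/\log L\to\infty$. The corresponding integers $s=\lfloor(\log_2q_{\mathcal X}(L))/(2p)\rfloor$ form an infinite set $I$ along which $L_s=2^{o(s)}$.

If the ratio tends to infinity along all lengths, the inequality $q_{\mathcal X}(L_s-1)<4^{ps}$ shows that $I$ may contain all large integers.

For $s\in I$, take an instance attaining $q_{\mathcal X}(L_s)$. By (1), it has $N\ge4^s-1$. Apply Lemma 3.2 with

- $n_0=2^s$ for Theorem 2.2;
- $n_0=4nK2^s+1$ for Theorem 2.3, where $K=L_s^{O(1)}$ bounds the edge directions.

The hypothesis of that lemma holds for large $s\in I$. We obtain a regular instance of length $2^{o(s)}$ with $\bar q\le2^{s+o(s)}$. Proposition 3.3 or Proposition 3.5 supplies a set $U$ with $|U|\ge2^s$.

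Fix $k$, and apply that proposition to the tests of Lemma 4.1. Every quantity polynomial in $L_s$ and $s$ is $2^{o(s)}$. By the closure assumptions, we obtain in time $2^{o(s)}$ a problem over $\mathcal X$ that reads the $k$-local functions on $(H(U),\{0,1\}^s)$. This problem satisfies

$$L\le2^{o(s)},\qquad q\le2^{s+o(s)}. \tag{3}$$

(1) Choose $\ell$ with $\log_2(2\ell+2)<\varepsilon\ell/2$, and take $k=2\ell$. By Lemma 4.1(1), some choice of $H$ has $|H(U)|\ge2^s/4$. Lemma 4.4 gives $\operatorname{xc}\ge2^{(1-\varepsilon/2)s-O(1)}$. By (3), this exceeds $q^{1-\varepsilon}L^a$ for large $s\in I$.

(2) Suppose that problem (P) or problem (Q) can be solved over $\mathcal X$ in time $q^{1-\varepsilon}L^{O(1)}$. Use the regular instance as advice, together with the two integers of Proposition 3.5 when needed. Given a $k$-CNF formula, choose $H$ at random, construct the objective of Lemma 4.2, and solve the resulting problem. Accept if $\theta>0$, or respectively if $\phi<0$.

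An unsatisfiable formula is rejected. A satisfiable formula is accepted with probability at least $1/4$, and a constant number of repetitions gives bounded error. By (3), the time is $2^{(1-\varepsilon)s+o(s)}$. Since $k$ was arbitrary, this contradicts (H). It contradicts (H′) when $I$ contains all large integers. □

*Proof of Theorem 2.4.* The upper bounds follow from Proposition 2.1. For the lower bounds, take an instance with $N>m+1$ and apply Lemma 3.2 with $n_0=N$. Then $|\mathcal E|\ge(N-1)/2$.

The rows tight on an edge have rank $n-1$. Hence the pattern $([A_iw=0])_{i=1}^m$ determines $w\in\mathcal E$ up to a scalar, and the patterns of different edges are distinct.

The Sauer–Shelah lemma [20] states that a family of more than $\sum_{i<s}\binom mi$ binary vectors of length $m$ realizes all $2^s$ patterns on some $s$ coordinates. It applies whenever $(m+1)^s\le|\mathcal E|$. Fix such a set of $s$ rows.

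The numbers $A_iw$ are short. Therefore, for a large enough short integer $B$ and any $j\le k$ of these rows,

$$\prod_{l=1}^j[A_{i_l}w=0]=\Bigl[\sum_{l=1}^jB^lA_{i_l}w=0\Bigr].$$

Every $k$-local function of the $s$ bits is a linear combination of these products and 1. By Lemma 3.4, a problem of length $L^{O(1)}$ on a power of $X$ reads the $k$-local functions on $(\{0,1\}^s,\{0,1\}^s)$. In view of (1), we may take any $s\ge k$ up to a fixed positive multiple of $\log q/\log L$.

If $q_{\mathcal X}$ is not quasi-polynomially bounded, this gives infinitely many $s$ with $\log L=s^{o(1)}$. Every quasi-polynomial in $L$ is then $2^{o(s)}$. Lemma 4.4 with $\ell=4$ gives $\operatorname{xc}\ge2^{\Omega(s)}$. By Lemma 4.2, a quasi-polynomial algorithm for problem (P) would contradict (H). This proves part (1).

Under the assumption of part (2), every $s$ is obtained with $L=s^{O(1)}$. Lemma 4.2 with $k=3$ is then the required reduction. The advice consists of the regular instance and the $s$ selected rows. □

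## 5. A Small Example

To illustrate Lemma 3.4, let $X=[0,1]^2$, $c_1=(-1,-2)$ and $c_2=(2,1)$. Then $\bar c=(3,3)$. The optimal solution moves from $(0,0)$ to $(1,0)$ at $t=1/3$, and on to $(1,1)$ at $t=2/3$. Thus $\mathcal E=\{(1,0),(0,1)\}$.

We read the function $f(w)=[w_1-w_2\ge0]$, using five copies of $X$ with $\gamma=1/12$, $\Gamma=1$ and $\eta=1/100$. Near a breakpoint $t_0$, we have $\tau=100(t-t_0)$. The copy for $f$ changes position at $\tau=-1/2$ near the first breakpoint, and at $\tau=1/6$ near the second. The optimal extreme points have the following values.

| Range of $\tau$ | $\pi$ | $\rho$ | $\rho_f$ near $t=1/3$ | $\rho_f$ near $t=2/3$ |
|---|---|---|---|---|
| $\lvert\tau\rvert>1$ | 0 | 0 | 0 | 0 |
| $1/12<\lvert\tau\rvert<1$ | 3 | 0 | 0 or 3 | 0 or $-3$ |
| $\lvert\tau\rvert<1/12$ | 0 | 3 | 3 | 0 |

The objective $d=\rho_f-2\pi$ has $\theta=3$. It is positive only near the breakpoint whose edge satisfies $f(w)=1$. In a large instance, the same device hides the answer at one of superpolynomially many breakpoints.

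## 6. Concluding Remarks

For a fixed number of criteria and a class closed under products and joins, we have shown the following.

(1) Problem (P) has polynomial-size linear formulations exactly when $q$ is polynomially bounded.

(2) Under (H), problems (P) and (Q) are solvable in polynomial time exactly when $q$ is polynomially bounded.

(3) When $q$ is not so bounded, the formulation that lists all faces is optimal up to a factor $q^\varepsilon L^{O(1)}$. For two criteria, under (H), so is the algorithm that lists them.

For two criteria and small edges, products alone give all three statements. In these classes no exact method, including the relaxation algorithm of [5], can guarantee a saving of a power of $q$ unless (H) fails.

These are worst-case results for exact optimization. The constructions use very small perturbations, so they do not exclude good performance on typical data or fast computation of approximately efficient solutions. For $p\ge3$, our upper bound on time is polynomial in $q$, rather than linear. We also do not know whether joins can be omitted from Theorem 2.2 in general. Theorem 2.4 omits them for two criteria, at the cost of a logarithmic factor in the exponent.

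## 7. Appendix: Proof of Lemma 4.3

The induction adapts the argument of Kaibel and Weltge [13] for binary unique disjointness. A nearly linear bound in the number of rows was obtained for a different low-rank matrix by Kwan, Sauermann and Zhao [15].

*Proof of Lemma 4.3.* For $r=0$ there is one pair, of weight one. Let $r\ge1$, and let $\mathcal R=\mathcal A\times\mathcal B$ contain no pair with exactly one hit. For $\sigma\in\Sigma$ and $S\subseteq\Sigma$, put

$$\mathcal A_\sigma=\{z'\mid(z',\sigma)\in\mathcal A\},\qquad\mathcal B_S=\{T'\mid(T',S)\in\mathcal B\},$$

$$\mathcal R_\sigma=\mathcal A_\sigma\times\bigcup_{S\not\ni\sigma}\mathcal B_S,\qquad\mathcal R^S=\Bigl(\bigcup_{\sigma\notin S}\mathcal A_\sigma\Bigr)\times\mathcal B_S.$$

Every pair in $\mathcal R_\sigma$ or $\mathcal R^S$ extends to a pair in $\mathcal R$ with the same number of hits. By induction, each of these rectangles has weight at most $(\ell+1)^{r-1}$.

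Fix a pair $(z',T')$ of length $r-1$ that has no hit and has an extension in $\mathcal R$. Put

$$D=\{\sigma\mid z'\in\mathcal A_\sigma\},\qquad\mathcal S=\{S\mid T'\in\mathcal B_S\},\qquad\tau=2^{-|\Sigma|}|\mathcal S|.$$

Its extensions in $\mathcal R$ are indexed by $D\times\mathcal S$. None has exactly one hit, so each $S\in\mathcal S$ is disjoint from $D$. Consequently $\tau\le2^{-|D|}$. Moreover, $(z',T')$ belongs to $\mathcal R_\sigma$ for every $\sigma\in D$, and to $\mathcal R^S$ for every $S\in\mathcal S$.

The total weight of its extensions is $|D|\tau$ times its own weight. By considering the cases $|D|\le\ell$ and $|D|>\ell$ separately, we obtain

$$|D|\tau\le\ell\tau+2^{-\ell}|D|.$$

Summing over all such pairs $(z',T')$ gives

$$\operatorname{weight}(\mathcal R)\le\ell\,2^{-|\Sigma|}\sum_{S\subseteq\Sigma}\operatorname{weight}(\mathcal R^S)+2^{-\ell}\sum_{\sigma\in\Sigma}\operatorname{weight}(\mathcal R_\sigma)\le(\ell+1)^r.$$

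□

## References

1. Amenta, N. and Ziegler, G. M. (1999), Deformed Products and Maximal Shadows of Polytopes, *Contemporary Mathematics* **223**, 57–90.
2. Aneja, Y. P. and Nair, K. P. K. (1979), Bicriteria Transportation Problem, *Management Science* **25**, 73–78.
3. Balas, E. (1998), Disjunctive Programming: Properties of the Convex Hull of Feasible Points, *Discrete Applied Mathematics* **89**, 3–44.
4. Benson, H. P. (1984), Optimization over the Efficient Set, *J. of Mathematical Analysis and Applications* **98**, 562–580.
5. Benson, H. P. (1991), An All-Linear Programming Relaxation Algorithm for Optimizing over the Efficient Set, *J. of Global Optimization* **1**, 83–104.
6. Bökler, F. and Mutzel, P. (2015), Output-Sensitive Algorithms for Enumerating the Extreme Nondominated Points of Multiobjective Combinatorial Optimization Problems, *Lecture Notes in Computer Science* **9294**, 288–299.
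7. Carstensen, P. J. (1983), *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan.
8. Disser, Y. and Skutella, M. (2019), The Simplex Algorithm Is NP-Mighty, *ACM Transactions on Algorithms* **15**, Article 5.
9. Ehrgott, M. and Tenfelde-Podehl, D. (2003), Computation of Ideal and Nadir Values and Implications for Their Use in MCDM Methods, *European J. of Operational Research* **151**, 119–139.
10. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. (2015), Exponential Lower Bounds for Polytopes in Combinatorial Optimization, *J. of the ACM* **62**, Article 17.
11. Grohe, M. (2007), The Complexity of Homomorphism and Constraint Satisfaction Problems Seen from the Other Side, *J. of the ACM* **54**, Article 1.
12. Impagliazzo, R. and Paturi, R. (2001), On the Complexity of $k$-SAT, *J. of Computer and System Sciences* **62**, 367–375.
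13. Kaibel, V. and Weltge, S. (2015), A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially, *Discrete and Computational Geometry* **53**, 397–401.
14. Kuno, T. (2010), Linear Optimization over Efficient Sets, *RIMS Kôkyûroku* **1676**.
15. Kwan, M., Sauermann, L., and Zhao, Y. (2022), Extension Complexity of Low-Dimensional Polytopes, *Transactions of the American Mathematical Society* **375**, 4209–4250.
16. Marx, D. (2010), Can You Beat Treewidth?, *Theory of Computing* **6**, 85–112.
17. Mulmuley, K. and Shah, P. (2001), A Lower Bound for the Shortest Path Problem, *J. of Computer and System Sciences* **63**, 253–267.
18. Onn, S. and Rothblum, U. G. (2004), Convex Combinatorial Optimization, *Discrete and Computational Geometry* **32**, 549–566.
19. Philip, J. (1972), Algorithms for the Vector Maximization Problem, *Mathematical Programming* **2**, 207–229.
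20. Sauer, N. (1972), On the Density of Families of Sets, *J. of Combinatorial Theory, Series A* **13**, 145–147.
21. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.
22. Sugishita, N. and Carvalho, M., Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable, arXiv:2510.21126.
23. Valiant, L. G. and Vazirani, V. V. (1986), NP Is as Easy as Detecting Unique Solutions, *Theoretical Computer Science* **47**, 85–93.
24. Yamamoto, Y. (2002), Optimization over the Efficient Set: Overview, *J. of Global Optimization* **22**, 285–317.
25. Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs, *J. of Computer and System Sciences* **43**, 441–466.
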